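# On-line Non-Convex Constrained Optimization: Tracking through Bifurcations at a Nearly Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massicot and Marecek proved that an ordinary differential equation (ODE) with a small momentum parameter $\alpha$ tracks a local minimum of a time-varying problem inside a contracting basin. We give a rate that needs no basin. For $C^k$ data and a feasible set of dimension $d$, the time-averaged KKT residual is $O(\alpha^{1/\kappa})$ with $\kappa\le 1+2d/k$, however degenerate the critical points are. This beats the standard rate $\sqrt\alpha$ once $k\ge d+2$, and is $O(\alpha^{1-o(1)})$ for smooth data. For $d\ge2$, the factor $2$ in $2d/k$ cannot be lowered, and the exponent $1/2$ is optimal when $k\le d$.

## 1 Introduction

An on-line method has to follow the solutions of a problem whose data keep changing. In a non-convex problem, these solutions can split, merge, spread into continua or disappear. Most tracking guarantees stop at the first such event.

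For $t$ in a compact interval $I=[t_0,t_1]$, we consider
$$\inf_{x\in\mathbb R^n} f(x,t)\quad\text{s.t.}\quad h(x,t)=0,\quad g(x,t)\le0,\tag{1}$$
where

- the data are of class $C^k$ in $(x,t)$, for an integer $k\ge2$,
- $h$ has $n-d$ components, with $d\ge1$,
- the active constraints are linearly independent.

The main theorem of Massicot and Marecek [1] concerns a contracting basin, that is, a moving region in which every critical point is a minimizer. Given a precision $\epsilon$ and a reaction time $\nu$, their ODE is $\epsilon$-optimal after time $\nu$ whenever $\alpha$ is below some threshold $\bar\alpha$.

We improve this in three ways. Set
$$\kappa=2\quad\text{if }k\le d,\qquad\kappa=2-\frac{(k-d)(k-d-1)}{k(k-1)}\quad\text{if }k>d,$$
so that $1<\kappa\le\min(2,\,1+2d/k)$.

First, with no assumption on the critical points, the KKT residual exceeds $\gamma$ for a total time of at most $C\alpha\gamma^{-\kappa}$ (Theorem 9).

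Second, in a basin one can take $\bar\alpha=c\min(\epsilon,\nu)\gamma^\kappa$, where $\gamma$ bounds the slope from below away from the minimum (Theorem 12). The basin need only be contracting at almost every time, and the active set may change.

Third, for $d\ge2$ the best possible exponent $\kappa^*$ in Theorem 9 satisfies
$$1+\frac{2d}{k+14d}\le\kappa^*\le1+\frac{2d}{k},$$
and it equals $2$ when $k\le d$ (Theorem 13).

## 2 Related Work

The convex theory is surveyed in [6]. For non-convex problems, the ODE of [1] comes from Fattahi et al. [2]. Quantitative results usually assume a regular branch of solutions. Ding, Lavaei and Arcak [3] analyse the same ODE under local one-point strong convexity. Tang et al. [4] follow a regular KKT trajectory, and Kamijima, Marumo and Takeda [8] follow a smooth trajectory of stationary points.

Without such a branch, the standard tool is the energy inequality, which gives the exponent $2$. Iwakiri et al. [7] obtain in this way an average gradient norm $O(\sqrt\delta)$ for one gradient step per sampling period $\delta$. Their prediction step reaches $O(\delta)$ if $|\partial_tf|\le C\|\nabla_xf\|$ after subtracting a function of time. This hypothesis forces all critical values to move at the same speed. Hallak [9] bounds cumulative residuals under a budget on the variation of the gradients.

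The limit $\alpha\to0$ is also studied as a vanishing-viscosity limit. Zanini [10] assumes transversality, and Agostiniani and Rossi [11] assume isolated critical points. Agostiniani, Rossi and Savaré [12] allow continua of critical points under a Sard-type condition, which holds for $C^d$ energies on $\mathbb R^d$. Their results describe the limit and do not give a rate.

The closest method is Yomdin's quantitative Sard theorem [13]. For a $C^k$ function on a ball of $\mathbb R^d$, the values taken where the gradient has norm at most $\gamma$ form a set of measure $O(\gamma^{(k-d)/(k-1)})$. For a time-invariant gradient flow, this yields the exponent $1+(d-1)/(k-1)$, because each value is visited once. We borrow from [13] the use of Taylor polynomials on small cells. Bounding a worst case by the length of a selected semialgebraic curve goes back to Kurdyka [14], and to Daniilidis and Drusvyatskiy [15] for moving sets. Our first lower bound adapts Whitney's construction [16].

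The new difficulty is that a time-varying problem can bring the trajectory back to the same flat region many times. Theorem 13 shows that these returns do change the exponent.

## 3 Our Approach

Let $\mathcal M(t)$ be the feasible set of (1), and $\mathcal M$ its graph. Its normal cone is
$$\mathcal N(x,t)=\{\mathcal J_h^\top\lambda+\mathcal J_g^\top\lambda' :\ \lambda'\ge0,\ \lambda'^\top g(x,t)=0\},$$
where $\mathcal J$ denotes the Jacobian in $x$. We study absolutely continuous feasible curves that satisfy, almost everywhere,
$$-\alpha\dot x\in\nabla_xf(x,t)+\mathcal N(x,t).\tag{2}$$
This is the sweeping gradient flow of [5]. Without inequalities, it is exactly the ODE of [1]:
$$\dot x=-\tfrac1\alpha P\nabla_xf-\mathcal J_h^\top(\mathcal J_h\mathcal J_h^\top)^{-1}\partial_th,$$
where $P$ is the orthogonal projection on $\ker\mathcal J_h$.

In [1], inequalities are turned into equalities with squared slack variables, so our results cover that formulation too. However, a slack that is zero stays zero. When minimizing $(x+t)^2$ over $x\le0$, the slack flow started at $x=0$ never moves, although the minimizer is $-t$ for $t>0$. The flow (2) releases the constraint.

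We bound the energy dissipated where the slope is small. At each scale $r$, we represent the near-critical points by $O(r^{-d-1})$ short curves. We then cut time at $O(r^{-d-1})$ points. Between two cuts, a trajectory cannot dissipate an energy of order $r^k$ and come back to where it started. Summing over scales gives the result.

## 4 Structural Results

### 4.1 Assumptions

**Assumption 1 (Smoothness).** The functions $f,h,g$ are of class $C^k$ on $\mathbb R^n\times I_0$, where $I_0\supset I$ is an open interval.

**Assumption 2 (LICQ).** At each feasible point, the gradients in $x$ of the equalities and of the active inequalities are linearly independent.

Assumption 1 asks for more regularity in time than is stated in [1], although the proof there also differentiates the vector field in time.

We fix a compact set $\mathcal K\subset\mathcal M\cap(\mathbb R^n\times I)$. Positive constants $c,C$ may depend on $k,I,\mathcal K,h,g$ and on the number $B$ below. They depend on $f$ only through a bound on its $C^k$ norm in a fixed neighbourhood of $\mathcal K$. They never depend on $\alpha$ or on the trajectory. We write $|E|$ for the Lebesgue measure of a set of times.

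### 4.2 First Definitions

**Definition 3 (Residual and drift).** At a feasible point, let $\xi$ be the element of least norm of $\nabla_xf+\mathcal N$, and let $\lambda,\lambda'$ be its multipliers. The *residual* and the *drift* are
$$R=\|\xi\|,\qquad p=\partial_tf+\lambda^\top\partial_th+\lambda'^\top\partial_tg.$$

The residual vanishes exactly at the KKT points. By LICQ, the multipliers are unique and locally bounded. Hence $R$ and $p$ are locally bounded, and $R$ is lower semicontinuous.

For a feasible curve $z$, write $e_z(t)=f(z(t),t)$. At an interior time where $z$ is differentiable, each active constraint is at its maximum along $z$, so its derivative vanishes. Therefore,
$$\dot e_z=p(z,t)+\xi(z,t)^\top\dot z.\tag{3}$$

**Definition 4 (Descent curve).** Fix $B>0$. An *$\alpha$-descent curve* is an absolutely continuous curve $x$ on a subinterval of $I$, with graph in $\mathcal K$, such that almost everywhere
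$$\|\alpha\dot x+\xi\|\le\tfrac12R+B\alpha.$$
Its *dissipation* is the measure $\mu=\alpha^{-1}R(x(t),t)^2\,dt$.

**Lemma 5.** *From each point of $\mathcal K$, (2) has a solution on a short time interval. For a suitable $B$, every solution with graph in $\mathcal K$ is an $\alpha$-descent curve.*

See Appendix A for the proof. By (3), a descent curve satisfies
$$\|\dot x\|\le\frac{3R}{2\alpha}+B,\qquad-\frac{3R^2}{2\alpha}-BR\le\dot e_x-p\le-\frac{R^2}{2\alpha}+BR.\tag{4}$$
Integration gives the energy inequality
$$\mu(I)\le C.\tag{5}$$

### 4.3 Branches of Near-Critical Points

At a scale $r$, we compare two points of $\mathcal M(t)$ with the metric
$$D_r(x,x')=\max\Big(\frac{\|x-x'\|}{r},\ \frac{|f(x,t)-f(x',t)|}{r^k}\Big).$$

**Proposition 6 (Branches).** *There are constants $a\ge1$ and $r_0\in(0,1]$ with the following property. For each $r\le r_0$, there is a family $\mathcal B_r$ of at most $Cr^{-d-1}$ feasible $C^1$ curves $z$, called branches. Each is defined on an open interval $J_z$ and carries a monotone weight $w_z:J_z\to[1,\infty)$. Moreover:*

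1. *At most $Cr^{-d}$ of the intervals $J_z$ meet any given interval of length $r$.*
2. *We have $R(z(t),t)\le ar^{k-1}$, $\|\dot z\|\le w_z$ and $\int_{J_z}w_z\le Cr$.*
3. *Apart from $Cr^{-d-1}$ exceptional times, whenever $(x,t)\in\mathcal K$ and $R(x,t)\le r^{k-1}$, some branch satisfies $D_r(x,z(t))\le a$.*
4. *If $t\in J_z$, $x\in\mathcal M(t)$ and $D_r(x,z(t))\le10a$, then*
$$|p(x,t)-\dot e_z(t)|\le w_z(t)\big(R(x,t)+r^{k-1}\big).$$

The construction is in Appendix B. The last property compares the rate at which the landscape rises near a branch with the rate at which the branch itself rises.

### 4.4 The No-Return Argument

Fix a descent curve $x$ and a small constant $\eta\in(0,1)$. Extend the weights by zero, and set
$$W_r=1+\sum_{z\in\mathcal B_r}w_z,\qquad\Theta_r=\bigcup_{z\in\mathcal B_r}\{w_z>r^{k-1}/\alpha\}.$$
Each set in this union is an interval, since the weights are monotone. Proposition 6 and Markov's inequality give
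$$\int_IW_r\le Cr^{-d},\qquad|\Theta_r|\le C\alpha r^{1-k-d}.\tag{6}$$

**Definition 7 (Calm intervals, attached times).** Let $\Sigma_r$ consist of the exceptional times, the endpoints of all intervals $J_z$ and $\{w_z>r^{k-1}/\alpha\}$, and the times $t\in I$ at which $\int_{t_0}^tW_r$ is a multiple of $\eta r$. An interval is *$r$-calm* if it avoids $\Sigma_r\cup\Theta_r$.

A time $t$ is *attached* to a branch $\zeta\in\mathcal B_\rho$ if $t\in J_\zeta$, $R(x(t),t)\le\rho^{k-1}$ and $D_\rho(x(t),\zeta(t))\le a$.

An interval that avoids $\Sigma_r$ and has one point outside $\Theta_r$ is $r$-calm.

**Proposition 8 (No return).** *If the constant $\eta$ is small enough, the following holds for $r\le r_0$ and $\rho\le\eta r$. Let $[s,s']$ be $r$-calm, with $s$ and $s'$ attached to the same branch of $\mathcal B_\rho$. Then*
$$\mu[s,s']\le r^k\quad\Longrightarrow\quad\mu[s,s']\le(r/2)^k.$$

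This is proved in Appendix C. We fix such an $\eta$, so that $\#\Sigma_r\le Cr^{-d-1}$.

### 4.5 The Main Result

**Theorem 9 (Tracking through Bifurcations).** *Under Assumptions 1 and 2, for all $\alpha,\gamma>0$, every $\alpha$-descent curve satisfies*
$$\big|\{t:R(x(t),t)>\gamma\}\big|\le C\alpha\gamma^{-\kappa},\qquad\int R(x(t),t)\,dt\le C\alpha^{1/\kappa}.$$
*In particular, this holds for every solution of (2) with graph in $\mathcal K$.*

The proof is also in Appendix C. For $C^\infty$ data, the integrated residual is thus $O(\alpha^\beta)$ for every $\beta<1$. No exponent above $1$ is possible: for $f=(x-t)^2/2$, the solution $x=t-\alpha$ has $R=\alpha$. Nor can KKT points be replaced by local minima, since $x\equiv0$ solves (2) for the example $x^4-2tx^2$ of [1].

To track minima, we use a basin.

**Definition 10 (Basin).** A *basin* consists of an open set $V\subset\mathbb R^n\times I_0$ and a compact set $K\subset\mathcal M\cap(\mathbb R^n\times I)$ whose slices satisfy, for all $t\in I$,
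$$\emptyset\ne\operatorname*{arg\,min}_{K(t)}f(\cdot,t)\subset V(t)\cap\mathcal M(t)\subset K(t).$$
Write $f^*(t)$ for this minimum, and $u=f-f^*$ for the gap. The basin is *contracting at time $t$* if all KKT points in $V(t)$ have zero gap.

Fix $u_0\ge0$ such that $\hat K=\{x\in K(t_0):u(x,t_0)\le u_0\}$ lies in $V(t_0)$. The contracting basins and initial sets of [1] are of this form. We show in Appendix D that $f^*$ is Lipschitz. By compactness, for some $\epsilon_0>0$, the compact set
$$\mathcal P=\{(x,t)\in K:u\le\epsilon_0\}\cup\{(x,t)\in K:t\le t_0+\epsilon_0,\ u\le u_0+\epsilon_0\}$$
then lies in $V$. We take $\mathcal K=K$.

**Definition 11 ($\epsilon$-tracking within $\nu$-time, after [1]).** The parameter $\alpha$ allows for *$\epsilon$-tracking within $\nu$-time* if every maximal solution of (2) that starts in $\hat K$ at time $t_0$ is defined on $I$, stays in $K$, and has gap at most $\epsilon$ on $[t_0+\nu,t_1]$.

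**Theorem 12 (Tracking in a Basin).** *Under Assumptions 1 and 2, there is $c>0$ such that the following holds for $\epsilon,\nu\in(0,\epsilon_0]$. Let $\gamma>0$ satisfy*
$$\big|\{t:\text{some }(x,t)\in\mathcal P\text{ has }u\ge\epsilon/2\text{ and }R\le\gamma\}\big|\le c\min(\epsilon,\nu).\tag{7}$$
*Then every*
$$0<\alpha\le\bar\alpha=c\min(\epsilon,\nu)\,\gamma^\kappa$$
*allows for $\epsilon$-tracking within $\nu$-time. Such a $\gamma$ exists if the basin is contracting at almost every time.*

For comparison, fix $\epsilon$ and $\nu$, and let the least slope $\gamma$ be small. The proof in [1] gives a threshold that is exponentially small in $\gamma^{-2}$, and the energy inequality gives one of order $\gamma^2$. For smooth data, Theorem 12 gives $\gamma^{1+o(1)}$.

### 4.6 Optimality of the Exponent

**Theorem 13 (Lower Bounds).** *Let $k,d\ge2$, and consider unconstrained problems on $\mathbb R^d$ with $I=[0,1]$.*

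1. *Theorems 9 and 12 both fail if $\kappa$ is replaced by a number below $\min\big(2,\,1+\frac{d-1}{k-1}\big)$. In particular, their exponent is optimal for $k\le d$.*
2. *Along a sequence $\alpha\to0$, there are smooth objectives of uniformly bounded $C^k$ norm, and solutions of (2) in the unit cube, such that*
$$\int_0^1R\,dt\ge c\,\alpha^{1/\kappa_0},\qquad\kappa_0=1+\frac{2d}{k-1+14d}.$$
*Hence Theorem 9 fails for every exponent below $\kappa_0$.*

Both constructions are in Appendix E.

## 5 Algorithms

Definition 4 tolerates the error of a discretization. Suppose there are only equality constraints, or none. Sample the problem at the times $s_j=t_0+j\delta$ in $I$, and take one projected gradient step of size $\sigma$ per sample:
$$x_j\in\operatorname{proj}_{\mathcal M(s_j)}\big(x_{j-1}-\sigma\nabla_xf(x_{j-1},s_{j-1})\big).\tag{8}$$

**Corollary 14.** *Under Assumptions 1 and 2, there is $\sigma_0>0$ such that, if $0<\delta\le\sigma\le\sigma_0$ and all $(x_j,s_j)$ lie in $\mathcal K$, then*
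$$\delta\sum_{j\ge1}R(x_j,s_j)\le C(\delta/\sigma)^{1/\kappa}.$$

*Proof.* Put $\alpha=\delta/\sigma\le1$ and $v=(x_j-x_{j-1})/\delta$. The set $\mathcal M(s_j)$ has a point within $C\delta$ of $x_{j-1}$ (Appendix A), so $\delta\|v\|\le C\sigma$. Let $P$ and $\xi_j=P\nabla_xf$ be evaluated at $(x_j,s_j)$. The optimality condition of (8) and the Taylor expansion of $h$ give
$$\alpha Pv=-\xi_j+O(\sigma\alpha\|v\|+\alpha),\qquad\|v-Pv\|\le C(1+\sigma\|v\|).$$
For small $\sigma$, it follows that $\alpha\|v\|\le2\|\xi_j\|+C\alpha$.

Interpolate the iterates linearly, and let $x(t)$ be the nearest point of $\mathcal M(t)$ to the interpolant. The nearest-point map is jointly $C^1$ near $\mathcal K$, and its spatial derivative at $(x_j,s_j)$ is $P$. Thus $\dot x=Pv+o(1)\|v\|+O(1)$ on $[s_{j-1},s_j]$, where $o(1)$ is uniform as $\sigma\to0$. Since $\xi=P\nabla_xf$ is locally Lipschitz on $\mathcal M$, we get
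$$\|\alpha\dot x+\xi_j\|+\|\xi(x(t),t)-\xi_j\|\le o(1)\|\xi_j\|+C\alpha.$$
For small $\sigma_0$, the curve $x$ is therefore an $\alpha$-descent curve in a slightly larger compact set, and $\|\xi_j\|\le2R(x(t),t)+C\alpha$. Theorem 9 concludes. ∎

For smooth data and a fixed step size, the plain gradient method thus has average residual $O(\delta^{1-o(1)})$, compared with $O(\sqrt\delta)$ in [7]. The bound of [7] needs less smoothness and is independent of the dimension, while our constants are not.

## 6 Conclusions

Smoothness alone lets the flow follow KKT points at a nearly linear rate, through bifurcations and changes of the active set. In a basin, this gives a threshold for the momentum parameter that is nearly linear in the least slope.

For $d\ge2$, the optimal exponent in Theorem 9 is $2$ when $k\le d$, is less than $2$ when $k\ge d+2$, and is $1+2d/k+O(d^2/k^2)$. We have not determined its exact value for $k>d$. In particular, we do not know whether it is less than $2$ when $k=d+1$.

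## References

[1] O. Massicot, J. Marecek. On-line non-convex constrained optimization. arXiv:1909.07492.

[2] S. Fattahi, C. Josz, Y. Ding, R. Mohammadi, J. Lavaei, S. Sojoudi. On the absence of spurious local trajectories in time-varying nonconvex optimization. *IEEE Trans. Automat. Control* 68, 2023.

[3] Y. Ding, J. Lavaei, M. Arcak. Time-variation in online nonconvex optimization enables escaping from spurious local minima. arXiv:1912.00561.

[4] Y. Tang, E. Dall'Anese, A. Bernstein, S. Low. Running primal-dual gradient method for time-varying nonconvex problems. arXiv:1812.00613.

[5] I. Subotić, A. Hauswirth, F. Dörfler. Quantitative sensitivity bounds for nonlinear programming and time-varying optimization. arXiv:2006.10693.

[6] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. B. Giannakis. Time-varying convex optimization: time-structured algorithms and applications. arXiv:2006.08500.

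[7] H. Iwakiri, T. Kamijima, S. Ito, A. Takeda. Prediction-correction algorithm for time-varying smooth non-convex optimization. arXiv:2402.06181.

[8] T. Kamijima, N. Marumo, A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798.

[9] N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218.

[10] C. Zanini. Singular perturbations of finite dimensional gradient flows. arXiv:math/0607461.

[11] V. Agostiniani, R. Rossi. Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case. arXiv:1611.08105.

[12] V. Agostiniani, R. Rossi, G. Savaré. Singularly perturbed gradient flows and evolution of critical points in infinite dimensions. arXiv:2603.17458.

[13] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

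[14] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

[15] A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. arXiv:1412.8581.

[16] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[17] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A. Charts, and existence of solutions

Take a point of $\mathcal K$ with $j$ active inequalities. By LICQ, the functions $h$, the active components of $g$, and $d-j$ suitable linear functions form local coordinates in $x$. Let $y\in\mathbb R^d$ collect the coordinates other than $h$. The inverse function theorem gives a $C^k$ chart $x=\Phi(y,t)$, which parametrizes the nearby feasible points by
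$$y\in Y=\mathbb R_-^j\times\mathbb R^{d-j}.$$
We fix finitely many bi-Lipschitz charts with bounded derivatives, such that all feasible points within a fixed distance of any point of $\mathcal K$ lie in one chart. The curves $t\mapsto\Phi(y,t)$ are feasible and have bounded speed.

Let $F(y,t)=f(\Phi(y,t),t)$, and let $\mathcal N_Y$ be the normal cone of $Y$. Then
$$cR\le\operatorname{dist}(-\nabla_yF,\mathcal N_Y(y))\le CR,\qquad|\partial_tF-p|\le CR.\tag{9}$$
Indeed, $R$ is the maximum of $-\nabla_xf^\top v$ over vectors $v$ of norm at most one in the tangent cone. The distance in (9) has the same description in the chart, and $D_y\Phi$ maps one tangent cone onto the other with bounded distortion. The last inequality is (3) applied to $t\mapsto\Phi(y,t)$.

**Proof of Lemma 5.** We use Moreau's catching-up scheme [17], which is (8) with $\sigma=\delta/\alpha$ and inequalities allowed. In a chart, $\mathcal M(s_j)$ has a point within $C\delta$ of $x_{j-1}$. Hence $\|x_j-x_{j-1}\|\le C(1+1/\alpha)\delta$, and the iterates stay in the chart for a time independent of $\delta$. The KKT conditions of the projection read
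$$-\alpha\frac{x_j-x_{j-1}}\delta\in\nabla_xf(x_{j-1},s_{j-1})+\mathcal N(x_j,s_j).$$
By LICQ, their multipliers are bounded independently of $\delta$.

Along a sequence $\delta\to0$, the linear interpolants converge uniformly to a feasible curve, while their derivatives and the multipliers converge weak-$*$ in $L^\infty$. If a constraint is inactive at a point of the limit curve, its multiplier vanishes near that time for small $\delta$. The limit therefore solves (2).

Now take any solution, at an interior time where it is differentiable and (2) holds. Put $v=-\alpha\dot x$, and let $J$ be the Jacobian of the active constraints. These constraints have zero derivative along $x$, so $J\dot x$ is bounded. By LICQ, the projection of $v$ on $\operatorname{Im}J^\top$ has norm at most $B\alpha$. We also have $v-\xi\in\operatorname{Im}J^\top$, and $\xi^\top(v-\xi)\ge0$ by minimality of $\xi$. Hence
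$$\|v-\xi\|^2\le v^\top(v-\xi)\le B\alpha\|v-\xi\|.\qquad∎$$

## Appendix B. Construction of the branches

We use two standard facts [18, Chapters 2, 3, 6, 7].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and a semialgebraic family of non-empty sets has a semialgebraic selection.
- For a semialgebraic family of real functions of one variable, there is a number $m$ such that the domain of each function splits into at most $m$ points and open intervals, with the function $C^1$ and monotone on each interval.

In particular, the members of a semialgebraic family of subsets of $\mathbb R$ have boundedly many components. Also, each function $\varphi$ of a family satisfies $\int|\varphi'|\le m\,(\sup\varphi-\inf\varphi)$. Below, the coefficients of the polynomial, the centre of the cell, the scale and all numerical constants are treated as parameters. These bounds are therefore uniform.

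**Proof of Proposition 6.**

*Part 1: Cells.* Take a maximal $r$-separated subset of $\mathcal K$. The open balls of radius $r$ around its points cover $\mathcal K$. By a volume count in the charts, a time slab of length $3r$ contains at most $Cr^{-d}$ centres. It suffices to construct at most $C$ branches and $C$ exceptional times for each ball.

Fix a centre, with coordinates $(y_*,t_*)$. Let $T=(t_*-r,t_*+r)$ and $Y_M=\{y\in Y:\|y-y_*\|\le Mr\}$. Let $Q$ be the Taylor polynomial of degree $k-1$ of $F$ at the centre, and put
$$\hat R(y,t)=\operatorname{dist}(-\nabla_yQ,\mathcal N_Y(y))+r^{k-1}.$$
For fixed $M$ and small $r_0$, Taylor's formula and (9) give, on $Y_M\times T$,
$$\begin{gathered}|F-Q|\le Cr^k,\qquad\|\nabla_{y,t}(F-Q)\|\le Cr^{k-1},\\ c\hat R\le R+r^{k-1}\le C\hat R,\qquad|p-\partial_tQ|\le C\hat R,\end{gathered}\tag{10}$$
with constants depending on $M$. The derivative $y'$ of a curve in $Y$ at an interior parameter is orthogonal to $\mathcal N_Y(y)$. Therefore,
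$$|\nabla_yQ^\top y'|\le\hat R\,\|y'\|.\tag{11}$$

*Part 2: Curves.* Choose constants $M_0,C_0$ such that the points of the ball with $R\le r^{k-1}$ have coordinates in
$$Z(t)=\{y\in Y_{M_0}:\hat R(y,t)\le C_0r^{k-1}\}.$$
The set $Q(Z(t),t)\subset\mathbb R$ has at most $C$ components. For each $v$ in it, select semialgebraically $y(v)\in Z(t)$ with $Q(y(v),t)=v$. By (11), $1\le C_0r^{k-1}\|y'(v)\|$ for all but finitely many $v$. Since $\int\|y'\|\le Cr$, every component has length at most $Cr^k$.

For each $i$, now select semialgebraically a point $y(t)\in Z(t)$ whose value lies in the $i$-th component, at those $t\in T$ where this component exists. Split the domain into at most $C$ points and open intervals on which $y$ is $C^1$. The points are exceptional times, and the curves $z(t)=\Phi(y(t),t)$ on the intervals are the branches.

Property 1 holds by Part 1. By (10), property 3 and the bound on $R(z,t)$ hold for some constant $a\ge1$.

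*Part 3: Weights.* Fix a branch and put $b(t)=Q(y(t),t)$. Reducing $r_0$ if necessary, choose constants $M_1,M_2$ such that all feasible $x$ with $D_r(x,z(t))\le10a$ have coordinates in
$$A(t)=\{\tilde y\in Y_{M_1}:|Q(\tilde y,t)-b(t)|\le M_2r^k\}.$$
Define the finite semialgebraic function
$$\omega(t)=\sup_{\tilde y\in A(t)}\frac{|\partial_tQ(\tilde y,t)-\dot b(t)|}{\hat R(\tilde y,t)}.$$
Select semialgebraically $\tilde y(t)\in A(t)$ at which the ratio is at least $\omega(t)/2$, and put $\Delta(t)=Q(\tilde y(t),t)-b(t)$. Differentiating $\Delta$ and using (11), we get, at all but finitely many times,
$$\omega/2\le r^{1-k}|\dot\Delta|+\|\dot{\tilde y}\|.$$
Since $|\Delta|\le M_2r^k$ and $\tilde y\in Y_{M_1}$, it follows that $\int\omega\le Cr$.

By (10), $|\dot e_z-\dot b|\le Cr^{k-1}(1+\|\dot y\|)$, and $|p-\dot b|\le(C+\omega)\hat R$ on $A(t)$. Hence
$$w_z=C(1+\|\dot y\|+\omega)$$
satisfies properties 2 and 4 for a large $C$. This weight is semialgebraic. Splitting $J_z$ at boundedly many further exceptional times makes it monotone. ∎

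## Appendix C. Proof of Theorem 9

**Proof of Proposition 8.** In this proof, constants do not depend on $\eta$. Let $\zeta\in\mathcal B_\rho$ be the branch to which $s$ and $s'$ are attached.

Since $[s,s']$ is calm, each branch of $\mathcal B_r$ is defined either on all of it or on none of it. We keep only the former. Their weights are at most $r^{k-1}/\alpha$, and
$$s'-s\le\int_s^{s'}W_r\le\eta r.$$
By Proposition 6(3), some branch $z_0\in\mathcal B_r$ has $D_r(x(s),z_0(s))\le a$.

*Part 1: Nearby branches rise together.* Let $z\in\mathcal B_r$, and let $z'$ be either another branch of $\mathcal B_r$ or $\zeta$. In both cases, $R(z',t)\le ar^{k-1}$ and $\int_s^{s'}\|\dot z'\|\le C\eta r$. As long as $D_r(z,z')\le10a$, identity (3) and Proposition 6(4) give
$$|\dot e_{z'}-\dot e_z|\le2ar^{k-1}\big(\|\dot z'\|+w_z\big).\tag{12}$$
Also, $\|\dot z'-\dot z\|\le\|\dot z'\|+w_z$. Thus $D_r(z,z')$ changes by at most $C\eta$ during that time. For small $\eta$, continuity shows that if $D_r(z,z')\le9a$ at one time, then $D_r(z,z')<10a$ and (12) hold on all of $[s,s']$.

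This applies to $z_0$ and $\zeta$, whose distance at time $s$ is at most $2a$. Call two branches of $\mathcal B_r$ adjacent if their distance is at most $9a$ at some time of $[s,s']$. Let $\mathcal Z$ be the component of $z_0$ in the resulting graph. Summing (12) along a simple path to $z_0$, and then from $z_0$ to $\zeta$, gives
$$|\dot e_z-\dot e_\zeta|\le Cr^{k-1}\big(W_r+\|\dot\zeta\|\big)\qquad\text{for all }z\in\mathcal Z.\tag{13}$$
The constant does not depend on the length of the path, because each weight is counted at most twice.

*Part 2: The trajectory stays near $\mathcal Z$.* Let $w=\max_zw_z$, so that $1\le w\le\min(W_r,r^{k-1}/\alpha)$. Along $x$, the Cauchy–Schwarz inequality gives
$$\int_s^{s'}wR\le\Big(\mu[s,s']\cdot\alpha\int_s^{s'}w^2\Big)^{1/2}\le\sqrt\eta\,r^k.$$
Hence $E=BR+w(R+r^{k-1})$ has integral at most $C\sqrt\eta\,r^k$. Whenever $D_r(x,z)\le10a$, inequality (4) and Proposition 6(4) give
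$$-\frac{3R^2}{2\alpha}-E\le\dot e_x-\dot e_z\le-\frac{R^2}{2\alpha}+E.\tag{14}$$

The function $m(t)=\min_{z\in\mathcal Z}D_r(x(t),z(t))$ is continuous, and $m(s)\le a$. We claim that $m<8a$ on $[s,s']$. Otherwise, there is a subinterval $[\tau,\tau']$ with $m(\tau)=a$, $m(\tau')=8a$, and $a<m<8a$ in between.

On $(\tau,\tau')$ we have $R>r^{k-1}$. Indeed, if not, Proposition 6(3) would give a branch within distance $a$ of $x(t)$. That branch would be adjacent to a member of $\mathcal Z$, and then $m(t)\le a$. By (4), it follows that
$$\int_\tau^{\tau'}\|\dot x\|\le\tfrac32r^{1-k}\mu[s,s']+B\eta r\le2r.$$

Take $z\in\mathcal Z$ with $D_r(x(\tau),z(\tau))=a$. On $[\tau,\tau']$, the vector $x-z$ changes by at most $3r$. As long as $D_r(x,z)\le10a$, (14) shows that $e_x-e_z$ changes by at most $2r^k$, for small $\eta$. By continuity, $D_r(x,z)\le a+3\le4a$ on all of $[\tau,\tau']$. This contradicts $m(\tau')=8a$.

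*Part 3: Closing the loop.* By Part 2, at almost every time (14) holds for some $z\in\mathcal Z$. Adding (13) and integrating gives
$$(e_x-e_\zeta)(s')-(e_x-e_\zeta)(s)\le-\tfrac12\mu[s,s']+C\sqrt\eta\,r^k.$$
Both times are attached to $\zeta$, so the left side is at least $-2a\rho^k\ge-2a\eta r^k$. Thus $\mu[s,s']\le C\sqrt\eta\,r^k$, which is at most $(r/2)^k$ for small $\eta$. ∎

**Proof of Theorem 9.** We first show that, for all $\gamma>0$,
$$\mu\{t:R(x(t),t)\le\gamma\}\le C\gamma^{2-\kappa}.\tag{15}$$
If $k\le d+1$ or $\gamma\ge r_0^{k-1}$, this follows from (5). Assume therefore that $k\ge d+2$. All scales $r,\rho$ below belong to $\{2^{-j}r_0:j\ge0\}$, and it suffices to treat $\gamma=\rho^{k-1}$. Put
$$G=\{t:R(x(t),t)\le\rho^{k-1}\},\qquad\bar r=\rho^{1-d/k}\ge\rho.$$

*Part 1: Discarded times.* Let $\Theta=\bigcup_{r\ge\rho}\Theta_r$. By (6),
$$\mu(G\cap\Theta)\le\alpha^{-1}\rho^{2k-2}|\Theta|\le C\rho^{k-d-1}.$$
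Let $U$ be the set of times $t$ for which, at some scale $r\in[\rho,\bar r]$, the interval between $t$ and some point of $\Sigma_r$ has dissipation at most $r^k$. Since $k-d-1\ge1$,
$$\mu(U)\le\sum_{\rho\le r\le\bar r}2r^k\,\#\Sigma_r\le C\bar r^{\,k-d-1}.$$

*Part 2: Blocks.* Cut $I$ at the points of $\Sigma_r$ for all scales $r>\bar r$. Using (5), cut further so that each resulting open interval, or block, has length at most $\rho$ and dissipation at most $r_0^k$. This makes at most $C(\bar r^{-d-1}+\rho^{-1})$ blocks.

Let $s<s'$ be times of $G\setminus(\Theta\cup U)$ that lie in the same block and are attached to the same branch of $\mathcal B_\rho$. Suppose that $\mu[s,s']\le r^k$ at a scale $r\ge\rho/\eta$. Then $[s,s']$ avoids $\Sigma_r$: for $r>\bar r$ by the choice of the blocks, and for $r\le\bar r$ because $s\notin U$. Since $s\notin\Theta_r$, the interval is $r$-calm, and Proposition 8 gives $\mu[s,s']\le(r/2)^k$. By induction from $r=r_0$,
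$$\mu[s,s']\le(\rho/\eta)^k.$$

Within a block, the remaining times attached to one branch thus carry dissipation at most $C\rho^k$. All but finitely many times of $G$ are attached to a branch, and at most $C\rho^{-d}$ branches meet a block. Since $\rho^{k-d}=\bar r^{\,k}$, we obtain
$$\mu(G)\le C\bar r^{\,k-d-1}+C\rho^{k-d}\big(\bar r^{-d-1}+\rho^{-1}\big)\le C\bar r^{\,k-d-1}=C\gamma^{2-\kappa}.$$
This proves (15).

*Part 3: From dissipation to time.* By (15),
$$|\{\gamma<R\le2\gamma\}|\le\alpha\gamma^{-2}\mu\{R\le2\gamma\}\le C\alpha\gamma^{-\kappa}.$$
Summing over $\gamma,2\gamma,4\gamma,\dots$ gives the first claim. Since $\kappa>1$, the second follows from
$$\int R\,dt\le|I|\,\alpha^{1/\kappa}+\int_{\alpha^{1/\kappa}}^\infty C\alpha\gamma^{-\kappa}\,d\gamma.\qquad∎\tag{16}$$

## Appendix D. Proof of Theorem 12

*Part 1: The benchmark and the slope.* The function $f^*$ is lower semicontinuous, because $K$ is compact. A minimizer at time $t$ lies in $V$, so the chart curve $t'\mapsto\Phi(y,t')$ through it stays in $K$ for $t'\in I$ near $t$. Hence $f^*(t')\le f^*(t)+C|t'-t|$ for such $t'$. It follows that $f^*$ is continuous. These one-sided bounds, valid in both directions at every $t$, then make it $C$-Lipschitz.

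The sets in (7) are compact, since $R$ is lower semicontinuous. As $\gamma\downarrow0$, they decrease to the set of times at which $\mathcal P$ contains a KKT point of gap at least $\epsilon/2$. This set is null if the basin is contracting at almost every time. In that case, (7) holds for small $\gamma$.

*Part 2: Confinement.* Take a maximal solution from $\hat K$. Let $[t_0,t']\subset I$ be the largest interval on which it exists and stays in $\mathcal P$. This interval is closed, since the speed is bounded and $\mathcal P$ is compact. By (4) and Part 1, the gap along the solution satisfies $\dot u\le L$ there, for a constant $L$.

By Theorem 9 and (7), the times of $[t_0,t']$ with $u\ge\epsilon/2$ have measure less than
$$\tau=(C+2)\,c\min(\epsilon,\nu).$$
Choose $c$ such that $\tau<\nu$ and $L\tau<\epsilon/2$. Every subinterval of length $\tau$ contains a time with $u<\epsilon/2$. On $[t_0,t']$, we therefore have
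$$u\le u_0+L\tau<u_0+\epsilon_0\quad\text{if }t\le t_0+\tau,\qquad u<\epsilon\quad\text{if }t\ge t_0+\tau.$$
These inequalities are strict, $\tau<\epsilon_0$, and $V$ is open. So every feasible point near $(x(t'),t')$ with time in $I$ belongs to $\mathcal P$. By Lemma 5 and maximality, $t'=t_1$. ∎

## Appendix E. Proof of Theorem 13

### E.1 A time-invariant maze

*Part 1: One generation.* Let $l=\max(k,d)$, take a small $\lambda>0$, and put $\varsigma=\lambda^{l-1}$. The open unit ball $\mathbb B$ contains $M=\lfloor c\lambda^{-d}\rfloor$ disjoint closed balls of radius $2\lambda$, with centres $c_i$, where $c\le1/4$ depends only on $d$. Since $4M\lambda\varsigma\le1$, it also contains $M$ disjoint closed balls of radius $2\lambda\varsigma$, with centres $b_i$ on the $x_1$-axis.

There is a diffeomorphism $\Psi$ of $\mathbb R^d$, equal to the identity outside a compact subset of $\mathbb B$, with $\Psi(x)=b_i+\varsigma(x-c_i)$ on the $i$-th ball. To obtain it, shrink the balls, translate them one at a time along paths avoiding the others, and inflate them to their final size. Such paths exist because $d\ge2$.

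The first component $\Psi_1$ has no critical point. It has positive derivative along the curve $\Gamma=\Psi^{-1}(x_1\text{-axis})$, which crosses each ball along its diameter in the $x_1$ direction. In normal coordinates $(s,v)$ on a thin tube around $\Gamma$, replace $\Psi_1$ by
$$\phi=(1-\chi(v))\,\Psi_1(s,v)+\chi(v)\,\Psi_1(s,0),$$
where $\chi$ is a cutoff with values in $[0,1]$ that equals $1$ near $0$. For a thin tube, $\partial_s\phi>0$, so $\phi$ has no critical point. Moreover, $\Gamma$ is a gradient line of $\phi$. We still have $\phi=x_1$ outside a compact subset of $\mathbb B$, and $\phi=\text{const}+\varsigma x_1$ on each ball $B(c_i,3\lambda/2)$.

*Part 2: Recursion.* Define $\phi_0=x_1$ and
$$\phi_{j+1}(x)=\phi(x)+\varsigma\lambda\sum_i(\phi_j-\phi_0)\Big(\frac{x-c_i}\lambda\Big).$$
On $B(c_i,\lambda)$, this equals $\varsigma\lambda\,\phi_j((x-c_i)/\lambda)$ up to a constant, and elsewhere it equals $\phi$. Since $\varsigma\lambda^{1-q}\le1$ for $1\le q\le k$, the derivatives of orders $1$ to $k$ are bounded independently of $j$. Likewise, $\|\nabla\phi_j\|\ge c\varsigma^j$.

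By induction, the flow $\dot x=-\nabla\phi_j$ crosses $\mathbb B$ from $(1,0,\dots,0)$ to $(-1,0,\dots,0)$. The crossing time $T_j$ satisfies $T_0=2$ and
$$T_{j+1}\ge M\frac\lambda\varsigma\,T_j\ge c_d\,\varsigma^{-1-\frac{d-1}{l-1}}\,T_j.$$
Given any $\kappa_1<1+\frac{d-1}{l-1}=\min\big(2,1+\frac{d-1}{k-1}\big)$, a small fixed $\lambda$ therefore gives $T_j\ge\varsigma^{-j\kappa_1}$.

*Part 3: The basin.* Take $f=\phi_j+\omega(\|x\|^2)$, where $\omega$ is smooth, convex, and vanishes exactly on $(-\infty,4]$. Then $f$ is coercive, and its only critical point is its minimizer, whose value is at most $-2$. On $\mathbb B$ we have $|f|\le1$, because $\phi_j$ has no interior extremum. A fixed large sublevel set is thus a contracting basin for all $j$, and we can take $\hat K\supset\overline{\mathbb B}$.

The solution of (2) from $(1,0,\dots,0)$ has gap at least $1$ and residual at least $c\varsigma^j$ for a time $\alpha T_j$. Fix small $\epsilon$ and $\nu$. Condition (7) holds with $\gamma$ a small constant multiple of $\varsigma^j$, whereas tracking requires
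$$\alpha\le\nu/T_j\le C\gamma^{\kappa_1}.$$
For $\alpha\le1/T_j$, the residual also exceeds $\gamma$ for a time at least $c\alpha\gamma^{-\kappa_1}$. Letting $j\to\infty$ excludes every exponent below $\kappa_1$ in both theorems. This proves statement 1.

### E.2 A moving valley

We slide a long closed valley along a tube that fills the cube. A fixed ripple in the landscape then pushes the trajectory around the valley many times. Constants in this subsection depend only on $k$ and $d$.

*Part 1: The tube.* For a large integer $m$, the cube $[0,m]^d$ contains an embedded tube with coordinates
$$(s,v)\in(-3N,3N)\times\{v\in\mathbb R^{d-1}:\|v\|<2\},\qquad N=c\,m^d.$$
To build it, run a simple path through all nodes of a grid of large fixed mesh, round all corners in the same way, and use arc length and a parallel normal frame. The coordinate map $X\mapsto(s,v)$ and its inverse then have derivatives of each positive order bounded independently of $m$.

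*Part 2: The objective.* In the open unit ball of the space $(y,v)\in\mathbb R\times\mathbb R^{d-1}$, fix a smooth embedded closed curve with parameter $\vartheta\in\mathbb R/2\pi\mathbb Z$. Choose it so that $y=0$ for $|\vartheta|\le1$, but $y$ is not identically zero. Fix tubular coordinates $(\vartheta,H)$ around it, where $H\in\mathbb R^{d-1}$ and the curve is $\{H=0\}$. Let $\psi$ be smooth, supported in $(-1,1)$, and of integral $2\pi$. Let $G_0$ be a periodic primitive of $\psi-1$.

For $T\in[0,m]$, put
$$S(T)=N\sin T,\qquad y=\frac{s-S(T)}N.$$
Then $\vartheta$ and $H$ become functions of $(X,T)$ with bounded derivatives. The least singular value of $D_X(\vartheta,H)$ is at least $c/N$. Define
$$F(X,T)=N^{11}\|H\|^2+G,\qquad G=G_0(\vartheta)+\psi(\vartheta)\sin(s-\vartheta).$$
Multiply $F$ by a fixed cutoff in $H$ that equals $1$ near $0$, and extend it by zero. Finally, set
$$f(x,t)=N^{-11}m^{-k}F(mx,mt),\qquad\alpha=N^{-16}m^{1-k}.$$
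The $C^k$ norm of $f$ is bounded independently of $m$. In the variables $X=mx$ and $T=mt$, the flow (2) reads
$$N^{-5}X'=-\nabla F.$$

*Part 3: The trajectory stays in the valley.* Start with $H=0$, and write $A=D_XH$. We have $AA^\top\succeq cN^{-2}$ and
$$N^{-5}H'=-2N^{11}AA^\top H+O(1).$$
Hence $\|H\|\le CN^{-9}$ at all times, and so $\|\nabla F\|\le CN^2$ along the trajectory.

*Part 4: The trajectory turns.* To remove the stiff term, we correct the angle:
$$\tilde\vartheta=\vartheta-b^\top H,\qquad b=(AA^\top)^{-1}A\nabla\vartheta.$$
Here $b=O(N^2)$, and its first derivatives are $O(N^4)$.

Let $\mathsf t=\partial X/\partial\vartheta$, taken at fixed $H$ and $T$. This vector spans $\ker A$, and satisfies $\mathsf t^\top\nabla\vartheta=1$ and $\|\mathsf t\|\le CN$. The vector $\nabla\vartheta-A^\top b$ is the projection of $\nabla\vartheta$ on $\ker A$, so it equals $\mathsf t/\|\mathsf t\|^2$. Along the trajectory, this gives
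$$\nabla\tilde\vartheta=\mathsf t/\|\mathsf t\|^2+O(N^{-5}),\qquad\partial_T\tilde\vartheta=O(N^2).$$
Since $\mathsf t^\top\nabla F=\partial_\vartheta G$, it follows that
$$N^{-5}\frac{d\tilde\vartheta}{dT}=-\frac{\partial_\vartheta G}{\|\mathsf t\|^2}+O(N^{-3}).\tag{17}$$
Using $s=S+Ny$, we compute
$$\partial_\vartheta G=\psi-1+\psi'\sin(s-\vartheta)+\psi\cos(s-\vartheta)\,(N\partial_\vartheta y-1).$$

Consider a time at which $\tilde\vartheta-S\in2\pi\mathbb Z$. Off the support of $\psi$, we have $\partial_\vartheta G=-1$. On that support, $y$ and $\partial_\vartheta y$ are $O(\|H\|)$. Thus $s-\vartheta=O(N^{-7})$ modulo $2\pi$, and $\partial_\vartheta G=-1+O(N^{-7})$. In both cases, for large $m$, (17) gives
$$d\tilde\vartheta/dT\ge cN^3>S'.$$
A continuous real lift of $\tilde\vartheta-S$ therefore never crosses a multiple of $2\pi$ downwards.

*Part 5: Length.* Each time $S$ rises from $-N$ to $N$, the angle $\tilde\vartheta$ gains at least $2N-2\pi$, so $\vartheta$ makes at least $cN$ full turns. During each turn, $y$ varies by at least $c$. The variation of $s=S+Ny$ during the rise is thus at least $cN^2-2N$.

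There are at least $cm$ rises in $[0,m]$. Hence $X$ has length at least $cmN^2$, and $x$ has length at least $cm^{2d}$. Since $R=\alpha\|\dot x\|$ and $\alpha$ is a constant multiple of $m^{-(k-1+16d)}$,
$$\int_0^1R\,dt\ge c\,\alpha\,m^{2d}\ge c\,\alpha^{\frac{k-1+14d}{k-1+16d}}=c\,\alpha^{1/\kappa_0}.$$
This contradicts the second bound of Theorem 9 for any exponent below $\kappa_0$. It also contradicts the first. Indeed, $R$ is bounded, so we may assume that such an exponent exceeds $1$, and then the first bound implies the second by (16). ∎
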